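# How many singular vectors should be stacked? Exact limits for data integration from truncated SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional datasets that share a latent direction are often reduced by a truncated singular value decomposition (SVD) before they are combined. Baharav, Nicol, Irizarry and Ma found the optimal weights and limiting performance in two extreme cases: SVD-Stack, which keeps one singular vector per dataset, and Stack-SVD, which keeps all of them. They also proved that the second method dominates the first. We solve the rank-one problem at every truncation level in between. We give explicit weights for the retained vectors and derive the limiting performance and phase transition, assuming only a finite fourth moment for the noise. Under Gaussian noise, no estimator based on the truncated SVDs performs better. The two known performance formulas are the endpoints of a single equation, and the dominance theorem extends to strict monotonicity in the retained set. We also determine which vectors to keep. The leading ones are optimal for wide and square matrices, but for tall matrices it can be strictly better to keep some of the trailing ones.

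## 1. Introduction

Studies with several patients, batches or sites produce matrices $X_i\in\mathbb R^{n_i\times d}$, $i=1,\dots,M$, measured on the same $d$ features. A basic task is to estimate a right singular vector $v$ shared by their signal components. Stack-SVD concatenates the matrices and computes one SVD. SVD-Stack computes the top singular vector of each matrix and then combines these $M$ vectors by a second SVD.

Baharav, Nicol, Irizarry and Ma [1] analyzed both methods when $n_i/d\to c_i$. Their Theorems 1 and 2 give the optimal weights and the resulting performance. Their Theorem 3 shows that weighted Stack-SVD dominates weighted SVD-Stack. The gap can be large, because SVD-Stack learns nothing from a matrix whose signal is individually undetectable.

These methods sit at opposite ends of a range of choices, since an analyst can keep any number of singular vectors from each matrix. A single bulk singular vector is nearly orthogonal to $v$, but a positive fraction of the bulk vectors is informative. We ask how these vectors should be weighted, how much of the gap they close, and which ones should be kept.

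The closest earlier results concern the two ends of this range. With the full data, Hong, Yang, Fessler and Balzano [2] derived the optimal weights in a heteroscedastic PCA model. Behne and Reeves [3] showed that this weighted PCA is information-theoretically optimal for Gaussian factors, and Zhang and Mondelli [4] studied doubly heteroscedastic noise. In distributed PCA, Fan, Wang, Wang and Zhu [5] obtained error rates for averaging local eigenspaces. Bhaskara and Wijewardena [6] gave error bounds for a variant that sends additional eigenvectors with their eigenvalues. To our knowledge, neither the exact performance nor the fundamental limit was known when a positive, proper fraction of the singular vectors is kept.

Our contributions are as follows; see also Table 1.

- For every truncation, we give an explicitly weighted spectral estimator and compute its limiting performance and detectability threshold (Theorem 1).
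- We prove that under Gaussian noise this performance is the exact minimax value over **all** estimators based on the truncated SVDs. Optimality beyond a class of weightings is raised as a question in [1]. For the full data the answer is essentially contained in [3]; the intermediate truncations are the new case.
- We extend the dominance theorem to any two nested truncations (Theorem 2), and identify which singular vectors to keep under a fixed budget (Theorem 3).

| Vectors kept | Coefficient of $\hat v_{ik}\hat v_{ik}^\top$ | $\kappa_i(x)$ | Result |
|---|---|---|---|
| Top one | $1/(1-\beta_i^2)$ if $\beta_i>0$ | $\dfrac{\beta_i^2}{1-\beta_i^2}\cdot\dfrac{1-x}{x}$ | [1, Theorem 2] |
| Any fraction | $w_i^2(\lambda_{ik}-a_i)$ | Equation (4) | Theorem 1 |
| All | $w_i^2\lambda_{ik}$ | $\dfrac{\theta_i^4(1-x)}{c_i+\theta_i^2x}$ | [1, Theorem 1] |

*Table 1. Above the detectability threshold, the optimal squared overlap solves $\sum_i\kappa_i(x)=1$. The notation is defined in Sections 2 and 3.*

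The main technical step is an identity, obtained by Stein-type integration by parts [7], that holds for every matrix computable from the truncated data. It yields both the performance formula and the bound for arbitrary estimators. The spectral measure in the signal direction, on which the argument is built, was studied by Noiry [8]. Dudeja, Liu and Ma [9] use its reciprocal density to design message passing for a single spiked matrix. Independent matrices that are invariant under unitary rotations fixing a common vector were analyzed by Cébron and Gilliers [10] through conditional freeness. Our proofs do not rely on [8–10].

Section 2 defines the model and the estimator. Section 3 states the main theorem, Section 4 compares truncations, and Section 5 discusses limitations. Proofs are in the appendices.

## 2. Problem formulation

We call each $X_i$ a *table*. We write $[M]=\{1,\dots,M\}$, $a\wedge b=\min(a,b)$, and $\|\cdot\|$ for the Euclidean or operator norm. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The empirical spectral distribution of a matrix is abbreviated ESD. The *spectral measure* of a symmetric matrix $A$ at $v$ is the probability measure $f\mapsto v^\top f(A)v$. Convergence of random measures means weak convergence in probability.

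### 2.1 Model setup

We use the rank-one model of [1], with a noise law that does not depend on $d$.

**Assumption 1.** For $i\in[M]$,
$$X_i=\theta_iu_iv^\top+E_i,\qquad n_i/d\to c_i\in(0,\infty).$$
The number $M$ and the vector $\theta\in\mathbb R_{\ge0}^M\setminus\{0\}$ are fixed, and $u_i,v$ are arbitrary deterministic unit vectors. The entries of all the $\sqrt d\,E_i$ are independent copies of a variable $\xi$ with $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$.

As in Theorems 1–3 of [1], $\theta$ is treated as known. Write
$$S_i=X_i^\top X_i=\sum_{k=1}^d\lambda_{ik}\hat v_{ik}\hat v_{ik}^\top,\qquad\lambda_{i1}\ge\dots\ge\lambda_{id}.$$
The ESD of $S_i$ converges to the Marchenko–Pastur law
$$\mu_i=(1-c_i)_+\delta_0+\frac{\sqrt{(b_i^+-t)(t-b_i^-)}}{2\pi t}\mathbf 1_{[b_i^-,b_i^+]}(t)\,dt,\qquad b_i^\pm=(1\pm\sqrt{c_i})^2 .$$
The single-table performance is $\beta_i^2=(\theta_i^4-c_i)/(\theta_i^4+\theta_i^2)$ if $\theta_i^4>c_i$, and $\beta_i^2=0$ otherwise. Put $\beta_*=\max_i\beta_i$.

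### 2.2 Truncations

Table $i$ retains the singular vectors with indices in a set $J_i$.

**Assumption 2.** The set $J_i\subseteq[n_i\wedge d]$ is deterministic and contains $1$. It is a union of a fixed number of blocks of consecutive integers whose endpoints, divided by $d$, converge.

We call $J_i$ *leading* if $J_i=[k_i]$ for some $k_i$. For $\tau\in[0,c_i\wedge1]$, define $q_i(\tau)\in[b_i^-,b_i^+]$ by $\mu_i([q_i(\tau),b_i^+])=\tau$. A block with limiting endpoints $\tau\le\tau'$ corresponds to the interval $[q_i(\tau'),q_i(\tau)]$. Let $K_i$ be the union of these intervals, and set
$$D_i=\operatorname{supp}\mu_i\setminus K_i,\qquad\rho_i=\mu_i(K_i)=\lim|J_i|/d .$$
Thus $K_i$ is the kept part of the spectrum and $D_i$ is the discarded part.

Let $P_i=\sum_{k\notin J_i}\hat v_{ik}\hat v_{ik}^\top$. The available information is the $\sigma$-field $\mathcal T$ generated by the truncated matrices $X_i(I-P_i)$ and by all the $\lambda_{ik}$. It includes the retained left singular vectors and the discarded singular values, although our estimator uses neither.

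### 2.3 Estimator

Define
$$w_i^2=\frac{\theta_i^2}{\theta_i^2+c_i},\qquad h_i(t)=1+\theta_i^2-w_i^2t,\qquad a_i=\frac{\int_{D_i}t\,h_i(t)^{-1}\,d\mu_i(t)}{\int_{D_i}h_i(t)^{-1}\,d\mu_i(t)},\tag{1}$$
with $a_i=0$ if $\mu_i(D_i)=0$. Since $h_i(b_i^+)=(\theta_i^2-\sqrt{c_i})^2/(\theta_i^2+c_i)$, the function $h_i$ is positive on $[0,b_i^+)$.

The estimator $\hat v$ is a unit eigenvector for the largest eigenvalue of
$$\Gamma=\sum_{i=1}^M\sum_{k\in J_i}w_i^2(\lambda_{ik}-a_i)\,\hat v_{ik}\hat v_{ik}^\top.\tag{2}$$
Equivalently, we replace every discarded eigenvalue of $S_i$ by $a_i$ and apply weighted Stack-SVD.

To interpret $a_i$, note that $1/h_i(t)$ is the limiting average of $d\langle\hat v_{ik},v\rangle^2$ over eigenvalues near $t$; see (9). So $a_i$ is the mean of the discarded eigenvalues, weighted by their squared overlaps with $v$.

## 3. Optimal weighting at every truncation level

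Let $\tilde h_i$ equal $h_i(a_i)$ on $D_i$ and $h_i$ elsewhere, and let $\pi_i$ be the law of $\tilde h_i$ under $\mu_i$. For $s\ge0$, set
$$m_i(s)=\int\frac{d\pi_i(y)}{y+s}=\int_{K_i}\frac{d\mu_i(t)}{h_i(t)+s}+\frac{1-\rho_i}{h_i(a_i)+s}.\tag{3}$$
By Lemma 1 below, $m_i$ decreases from $1-\beta_i^2$ to $0$. For $x\in(\beta_i^2,1)$ we can therefore define $s_i(x)>0$ and $\kappa_i(x)$ by
$$m_i(s_i(x))=1-x,\qquad\kappa_i(x)=1-\frac{1-x}{x}\,s_i(x).\tag{4}$$

**Lemma 1.**

(a) We have $m_i(0)=1-\beta_i^2$. For $\rho_i=0$ and $\rho_i=c_i\wedge1$, the function $\kappa_i$ is given by the first and last rows of Table 1, respectively.

(b) The function $\kappa_i$ is real analytic, takes values in $[0,1)$, and tends to $0$ as $x\uparrow1$. It vanishes identically if $\pi_i=\delta_1$, and is strictly decreasing otherwise.

(c) As $x\downarrow\beta_i^2$, $\kappa_i(x)$ tends to $1$ if $\beta_i>0$, and to $1-(\int\tilde h_i^{-2}d\mu_i)^{-1}$ if $\beta_i=0$. Here $1/\infty=0$.

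Now define
$$\gamma=\gamma(K_1,\dots,K_M)=\inf\Big\{x\in(\beta_*^2,1):\ \sum_{i=1}^M\kappa_i(x)<1\Big\}.\tag{5}$$
When $\gamma>\beta_*^2$, it is the unique solution of $\sum_i\kappa_i(x)=1$.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\gamma>0$, or if every $J_i$ is leading, then $\langle\hat v,v\rangle^2\xrightarrow{p}\gamma$.

(b) Suppose that the noise is Gaussian, and draw $u_1,\dots,u_M,v$ independently and uniformly from their spheres. Then for every $\varepsilon>0$,
$$\sup_{\tilde v}\mathbb P\big(\langle\tilde v,v\rangle^2>\gamma+\varepsilon\big)\to0,$$
where the supremum is over all $\mathcal T$-measurable unit vectors.

(c) We have $\gamma>0$ if and only if
$$\beta_*>0\quad\text{or}\quad\sum_{i=1}^M\Big(1-\frac1{\int\tilde h_i^{-2}\,d\mu_i}\Big)>1 .$$

Part (a) holds for every deterministic sequence of singular vectors, and an infimum is at most a prior average. Hence, under Gaussian noise,
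$$\lim_{d\to\infty}\ \sup_{\tilde v}\ \inf_{u_1,\dots,u_M,v}\mathbb E\langle\tilde v,v\rangle^2=\gamma .$$

The proof occupies Appendices A–C, and we sketch it here. Define
$$H_i=h_i(S_i)(I-P_i)+h_i(a_i)P_i,\qquad H=I+\sum_i(H_i-I).\tag{6}$$
Then $H=y_0I-\Gamma$ with $y_0=1+\sum_i(h_i(a_i)-1)$, so $\hat v$ is a bottom eigenvector of $H$. In the setting of part (b), we show that
$$v^\top HAv=d^{-1}\operatorname{tr}A+o_p(1)$$
for every $\mathcal T$-measurable matrix $A$ of bounded norm. Rank-one choices of $A$ show that an estimator can correlate with $v$ only through the part of the spectrum of $H$ near zero. Taking $A=f(H)$ shows that $v$ places mass $\gamma$ there. A spectral gap then shows that a single eigenvector carries this mass.

The two extreme truncations recover the formulas in Theorems 1 and 2 of [1].

**Corollary 1.**

(a) If $J_i=[n_i\wedge d]$ for all $i$, then $\hat v$ is optimally weighted Stack-SVD. When $\sum_i\theta_i^4/c_i>1$, $\gamma$ solves $\sum_i\theta_i^4(1-x)/(c_i+\theta_i^2x)=1$. Otherwise $\gamma=0$.

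(b) If $J_i=\{1\}$ for all $i$, then $\gamma/(1-\gamma)=\sum_i\beta_i^2/(1-\beta_i^2)$. When $\beta_i>0$, the coefficient in (2) converges to $1/(1-\beta_i^2)$, the square of the optimal SVD-Stack weight.

*Proof.* The formulas for $\gamma$ follow from Lemma 1(a). In the first case $a_i=0$, so $\Gamma=\sum_iw_i^2S_i$. In the second, the coefficient equals $h_i(a_i)-h_i(\lambda_{i1})$. Here $h_i(a_i)=1/m_i(0)$, and $h_i(\lambda_{i1})\xrightarrow{p}0$ by Lemma 3. ∎

## 4. Relative performance of methods

The comparison of Stack-SVD with SVD-Stack extends to any two nested truncations.

**Theorem 2.** If $K_i\subseteq K_i'$ for all $i$, then $\gamma(K)\le\gamma(K')$. The inequality is strict if $\gamma(K')>\beta_*^2$ and $\mu_i(K_i'\setminus K_i)>0$ for some $i$ with $\theta_i>0$.

When $K'$ keeps everything, the condition $\gamma(K')>\beta_*^2$ says that $\sum_i\theta_i^4/c_i>1$ and that at least two $\theta_i$ are nonzero. This is the strictness condition in [1, Theorem 3]. Under this condition and Gaussian noise, discarding a positive fraction of the singular vectors of any table with signal causes a loss that no estimator can repair. The loss can nevertheless be small.

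**Remark 1.** A small fraction of the singular vectors can close most of the gap between SVD-Stack and Stack-SVD.

*Justification.* Take $\theta_i=c_i=1$, as in [1, Remark 1], and keep the leading fraction $\rho$ of each table. SVD-Stack has performance $0$. For every $\rho>0$, however, $\int\tilde h_i^{-2}d\mu_i=\infty$, so two tables already give $\gamma>0$.

Substituting $t=4\cos^2\varphi$ gives $d\mu_i=\frac4\pi\sin^2\varphi\,d\varphi$ and $h_i=2\sin^2\varphi$. Define $\varphi_0$ by $\pi\rho=2\varphi_0-\sin2\varphi_0$, and let $\alpha=1-2\varphi_0/\pi$. Then $m_i(s)=1-sg(s)$, where
$$g(s)=\frac{2\arctan\big(\sqrt{1+2/s}\,\tan\varphi_0\big)}{\pi\sqrt{s(s+2)}}+\frac{\alpha^2}{1-\rho+\alpha s}.$$
The performance is $\gamma=sg(s)$, evaluated at the root of $1/g(s)=s+1-1/M$. For $M=10$ this gives, to two decimals:

| $\rho$ | $0$ (SVD-Stack) | $0.01$ | $0.1$ | $1$ (Stack-SVD) |
|---|---|---|---|---|
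| $\gamma$ | $0$ | $0.66$ | $0.79$ | $0.82$ |

∎

We next fix the number of retained vectors and ask which ones to keep. The answer changes at aspect ratio one.

**Theorem 3.** Fix a table $i$ with $\theta_i>0$, a budget $\rho_i\in(0,c_i\wedge1)$, and the truncations of the other tables. Consider $\gamma$ as a function of $K_i$, subject to $\mu_i(K_i)=\rho_i$.

(a) Every choice is matched or improved by one of the form $K_i=[b_i^-,t_1]\cup[t_2,b_i^+]$.

(b) If $c_i\le1$, the leading truncation is optimal.

(c) If $c_i>1$, there is a $\rho_0(\theta_i,c_i)<1$ such that, for $\rho_i>\rho_0$, the leading truncation is strictly suboptimal whenever its performance exceeds $\beta_*^2$.

Trailing singular vectors are useful because they are unusually close to orthogonal to $v$. They enter (2) with negative coefficients. Theorems 2 and 3 are proved in Appendix D.

## 5. Discussion

Weighted SVD-Stack and weighted Stack-SVD are two cases of one rule: impute the discarded eigenvalues by $a_i$, then weight table $i$ by $w_i$. Under Gaussian noise this rule is minimax at every truncation level, so the difference between the two methods comes entirely from the information in the bulk singular vectors.

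Our results concern a rank-one signal, fixed $M$ and known $\theta$. The performance formula holds for general noise, while the bound for arbitrary estimators is proved only for Gaussian noise. We also compare only truncated SVDs, and not other summaries of the same size. Natural next questions are the truncation tradeoff for the partially aligned subspaces of [1], and the estimation of $\theta$ from truncated tables that are all individually undetectable.

# Supplementary Material

## Appendix A. Preliminaries

### A.1 Proofs of Lemma 1 and Theorem 1(c)

*Proof of Lemma 1.* We drop the index $i$. If $\theta=0$, then $h\equiv1$ and all claims are immediate. Assume $\theta>0$.

(a) Since $h$ is affine, (1) gives, whenever $\mu(D)>0$,
$$\frac1{h(a)}=\frac1{\mu(D)}\int_D\frac{d\mu}{h}.\tag{7}$$
Hence $m(0)=\int h^{-1}d\mu$ for every truncation.

For $\lambda\ge b^+$, the Marchenko–Pastur transform $G=\int(\lambda-t)^{-1}d\mu(t)$ is the smaller root of $\lambda=1/G+c/(1-G)$. Substitute $\lambda=(1+\theta^2+s)/w^2$ and $G=w^2(1-x)$. This shows that $\int(h+s)^{-1}d\mu=1-x$, where $x$ is the larger root of
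$$s=\frac{x}{1-x}-\frac{\theta^4x}{c+\theta^2x}.$$
At $s=0$ the roots are $0$ and $(\theta^4-c)/(\theta^4+\theta^2)$, so $m(0)=1-\beta^2$.

If $\rho=c\wedge1$, then $\tilde h=h$ holds $\mu$-a.e., and the last display gives the last row of Table 1. If $\rho=0$, then $m(s)=((1-\beta^2)^{-1}+s)^{-1}$, which gives the first row.

(b), (c) Let $Y$ have law $\beta^2\delta_0+y^{-1}\pi(dy)$. By (a) this is a probability measure, and $Y$ is bounded with mean one. Put $g(s)=\mathbb E(Y+s)^{-1}$. Then $m(s)=1-sg(s)$, so (4) becomes
$$x=sg(s),\qquad\kappa=1+s-\frac1{g(s)},\qquad\frac{d\kappa}{ds}=1-\frac{\mathbb E(Y+s)^{-2}}{g(s)^2}.$$
By Cauchy–Schwarz, the derivative is negative unless $Y\equiv1$. The exceptional case is $\pi=\delta_1$, where $\kappa\equiv0$.

As $s\to\infty$, $1/g(s)-s\to\mathbb EY=1$, so $\kappa\to0$. As $s\downarrow0$, $\kappa\to1-1/\mathbb EY^{-1}$, which is the limit stated in (c). Finally, $s(x)$ is increasing and analytic because $m$ is analytic with $m'<0$. ∎

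Theorem 1(c) follows from (5) and Lemma 1(b),(c). We will also use the function
$$\zeta(x)=\frac{x}{1-x}\Big(\sum_i\kappa_i(x)-1\Big)=\frac{(M-1)x}{1-x}-\sum_is_i(x).\tag{8}$$
By Lemma 1, exactly one of the following cases occurs.

- **Case I:** $\gamma>\beta_*^2$. Then $\zeta(\gamma)=0$, and $\zeta>0$ on $(\beta_*^2,\gamma)$.
- **Case II:** $\gamma=\beta_*^2>0$. As $x\downarrow\gamma$, one $\kappa_i$ tends to $1$ while the sum stays below $1$. Every other table therefore has $\pi_j=\delta_1$.
- **Case III:** $\gamma=0$.

In each case, $\zeta$ is analytic and negative on $(\gamma,1)$, and $\zeta(x)\to0$ as $x\downarrow\gamma$.

A table with $\theta_i=0$ contributes nothing to $\Gamma$ or to (5), and it is independent of $v$ and of the other tables. We may condition on such tables and delete them. From now on, all $\theta_i$ are positive.

### A.2 Comparison with Gaussian noise

We use the Bai–Yin theorem [11]: the largest and the $(n_i\wedge d)$-th singular values of $E_i$ converge to $1+\sqrt{c_i}$ and $|1-\sqrt{c_i}|$.

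We also use the spectrum universality theorem of [12, Section 2.2.1]. Let $L=Z_0+\sum_jZ_j$ be an $N\times N$ self-adjoint matrix, where $Z_0$ is deterministic and the $Z_j$ are independent, centered and self-adjoint, with $\|Z_j\|\le R$. Set
$$\sigma^2=\|\mathbb E(L-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|x\|=\|y\|=1}\mathbb E|\langle x,(L-Z_0)y\rangle|^2.$$
Let $L^G$ be Gaussian with the same mean and covariance. With probability at least $1-Ne^{-t}$, the Hausdorff distance between the spectra of $L$ and $L^G$ is at most
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),$$
where $C$ is universal.

Regard $X_i$, $X_i^\top$ and $vv^\top$ as operators on $\mathbb R^d\oplus\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_M}$, extended by zero.

**Lemma 2.** Let $Q$ be a fixed noncommutative polynomial in these operators and the projections onto the summands. Let $Q^G$ be the same polynomial with independent Gaussian noise. Then $\|Q\|-\|Q^G\|\xrightarrow{p}0$.

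*Proof.* Let $\xi'$ be obtained by truncating, centering and rescaling $\xi$. By the Bai–Yin theorem, replacing $\xi$ with $\xi'$ changes $E_i$ in norm by at most $(1+\sqrt{c_i})\|\xi-\xi'\|_{L^2}+o_p(1)$. Polynomials are Lipschitz on bounded sets, so we may assume that $\xi$ is bounded. Replacing $Q$ with $Q^\top Q$, we may also assume that $Q$ is a self-adjoint polynomial in the $X_i+X_i^\top$, $vv^\top$ and the projections.

Anderson's self-adjoint linearization [13, Section 3] writes $Q=-UV^{-1}U^*$. Here $U$ and $V=V^*$ are block matrices of fixed size with entries of degree at most one, and $V^{-1}$ has polynomial entries. For real $\lambda$, put
$$L(\lambda)=\begin{pmatrix}-\lambda I&U\\U^*&V\end{pmatrix}.$$
The Schur complement formula gives, w.h.p. and for both noise laws,
$$\|(Q-\lambda)^{-1}\|\le\|L(\lambda)^{-1}\|\le C\big(1+\|(Q-\lambda)^{-1}\|\big),$$
where the inverse of a singular matrix is given infinite norm.

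The matrix $L(\lambda)$ has one independent summand per noise entry, with $\sigma=O(1)$ and $\sigma_*,R=O(d^{-1/2})$. Taking $t=2\log N$, the spectra of $L(\lambda)$ and $L^G(\lambda)$ are within $o_p(1)$ of each other.

Apply this on a finite grid of mesh $\eta$ in an interval that w.h.p. contains the spectra of $Q$ and $Q^G$. For small $\eta$, the displayed bounds show that a grid point within $\eta$ of either spectrum is w.h.p. within $4C\eta$ of the other. Letting $\eta\downarrow0$ proves the claim. ∎

The comparison extends to $\|Qv\|=\|Qvv^\top\|$, and to $v^\top Qv$ by polarization. It also extends to the smallest eigenvalue of a self-adjoint $Q$ compressed to one summand or to $v^\perp\subset\mathbb R^d$. Indeed, if $\Pi$ is the corresponding projection, this eigenvalue is w.h.p. $C-\|\Pi(C-Q)\Pi\|$ for a large constant $C$.

### A.3 Eigenvalue locations

Let $\lambda_i^\star=(1+\theta_i^2)/w_i^2$ if $\beta_i>0$, and $\lambda_i^\star=b_i^+$ otherwise. Set $t_{i1}=\lambda_i^\star$, set $t_{ik}=q_i((k/d)\wedge c_i)$ for $2\le k\le n_i\wedge d$, and set $t_{ik}=0$ for larger $k$.

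**Lemma 3.** $\max_k|\lambda_{ik}-t_{ik}|\xrightarrow{p}0$.

*Proof.* The ESD of $S_i$ converges to $\mu_i$ because $X_i-E_i$ has rank one. Since $q_i$ is continuous, it suffices to control the extreme eigenvalues. Interlacing gives $\lambda_{i2}\le\|E_i\|^2=b_i^++o_p(1)$.

For Gaussian noise, $\lambda_{i1}\xrightarrow{p}\lambda_i^\star$ by [14]. Also $\lambda_{i,n_i\wedge d}\ge b_i^--o_p(1)$. This is trivial if $c_i=1$. Otherwise, rotate $u_i$ and $v$ to the first coordinate vectors, delete the first row if $c_i>1$ or the first column if $c_i<1$, and apply Bai–Yin to the remaining noise matrix. Lemma 2 transfers both statements to general noise. ∎

We call $b_i^\pm$ and the endpoints of the intervals forming $K_i$ the *cut points*, and write $N_i(\varepsilon)$ for their $\varepsilon$-neighborhood. Each cut point lies in $\operatorname{supp}\mu_i$ and is not an atom. For fixed $\varepsilon$ and large $d$, an index $k$ with $t_{ik}\notin N_i(\varepsilon)$ is discarded exactly when $t_{ik}\in D_i$. In particular, the ESD of $H_i$ converges to $\pi_i$.

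### A.4 Rotating a spectral subspace

**Lemma 4.** Let the noise be Gaussian, and fix $u_i$ and $v$. Let $P$ be either $P_i$ or the spectral projection of $S_i$ on a fixed interval, and let $W=\operatorname{range}(P)\cap v^\perp$. Given $X_i$, let $R$ be Haar orthogonal on $W$ and the identity on $W^\perp$. Then $X_iR\overset d=X_i$.

*Proof.* Let $O$ be an independent Haar element of the group of orthogonal matrices fixing $v$. Then $X_iO\overset d=X_i$. Applying the construction to $X_iO$ produces $X_iO(O^\top RO)=X_iRO$. Since $R$ fixes $v$, we obtain $X_iR\overset d=X_iRO\overset d=X_iO\overset d=X_i$. ∎

Note that $R$ commutes with $P$, and that $\operatorname{range}(P)$ is the orthogonal sum of $W$ and $\operatorname{span}(Pv)$. We write $\Pi_W$ for the projection onto $W$.

## Appendix B. Proofs for Gaussian noise

Throughout this appendix, the noise is Gaussian and the singular vectors are drawn as in Theorem 1(b). By rotation invariance, all limits of spectral measures at $v$ obtained here also hold for deterministic singular vectors. Write $X=(X_1,\dots,X_M)$ and
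$$z=\sum_i\theta_iX_i^\top u_i,\qquad\omega=(1+\|\theta\|^2)v-z .$$

### B.1 Integration by parts

**Lemma 5.** Let $\mathcal G\subseteq\sigma(X)$, and let $G$ be a $\mathcal G$-measurable symmetric matrix with $\mathbb E\|G\|=O(1)$. Suppose that
$$\delta_d:=\mathbb E\big\|\mathbb E[\omega\mid v,\mathcal G]-Gv\big\|\to0 .$$

(a) Uniformly over $\mathcal G$-measurable matrices $A$ with $\|A\|\le1$,
$$\mathbb E\big|v^\top GAv-d^{-1}\operatorname{tr}A\big|\to0.$$

(b) If the ESD of $G$ converges to $\pi$, then $\pi((-\infty,0])=0$, and the spectral measure of $G$ at $v$ converges to
$$y^{-1}\pi(dy)+\Big(1-\int y^{-1}d\pi\Big)\delta_0 .$$

*Proof.* (a) Given $X$ and the $u_i$, the vector $v$ has density proportional to $\exp(d\,z^\top v)$ on the sphere. The tangent field $F(v)=(I-vv^\top)Av$ has spherical divergence $\operatorname{tr}A-d\,v^\top Av$. For a smooth function $\phi$ of $v$, which may depend on $X$, the divergence theorem therefore gives
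$$\mathbb E\Big[\phi\cdot\Big\{\big((1+z^\top v)v-z\big)^\top Av-\frac{\operatorname{tr}A}d\Big\}\Big]=\frac1d\,\mathbb E[\nabla\phi^\top F].$$

Take $\phi=\tanh\Delta$, where $\Delta=v^\top GAv-d^{-1}\operatorname{tr}A$. Then $|\phi|\le1$ and $\|\nabla\phi\|\le2\|G\|$. Moreover, $z^\top v\sim\mathcal N(\|\theta\|^2,\|\theta\|^2/d)$, and $\phi Av$ is measurable with respect to $(v,\mathcal G)$. Hence
$$\mathbb E[\Delta\tanh\Delta]\le\delta_d+\frac{\|\theta\|}{\sqrt d}+\frac{2\,\mathbb E\|G\|}{d}.$$
The claim follows because $|\Delta|\le\eta+\Delta\tanh\Delta/\tanh\eta$ for every $\eta>0$.

(b) For bounded continuous $f$, part (a) gives $v^\top Gf(G)v\xrightarrow{p}\int f\,d\pi$. First choose $0\le f\le1$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\eta,\infty)$. Since $yf(y)\le\eta$, we get $\pi((-\infty,0])\le\eta$ for every $\eta>0$.

Next choose $f(y)=\varphi(y)/y$, where $\varphi$ is bounded, continuous and zero near the origin. This identifies the limit away from $0$. The spectral measure has total mass one, so its remaining mass concentrates at $0$. ∎

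### B.2 The effect of truncation

**Lemma 6.** The hypotheses of Lemma 5 hold with $\mathcal G=\mathcal T$ and $G=H$.

*Proof.* All moments of $\|X_i\|$ are bounded in $d$. This gives $\mathbb E\|H\|=O(1)$ and the uniform integrability used below.

*Step 1: the full data.* Given $(v,X)$, the density of $u_i$ is proportional to $\exp(d\theta_iu_i^\top X_iv)$. Its conditional mean is therefore parallel to $X_iv$. With $\alpha_i=u_i^\top X_iv/\|X_iv\|^2$, it follows that
$$\mathbb E[\theta_iX_i^\top u_i\mid v,X]=\mathbb E[\theta_i\alpha_iS_iv\mid v,X].$$
We have $u_i^\top X_iv\xrightarrow{p}\theta_i$ and $\|X_iv\|^2\xrightarrow{p}\theta_i^2+c_i$, so $\theta_i\alpha_i\xrightarrow{p}w_i^2$. Also $\|(\theta_i\alpha_i-w_i^2)S_iv\|\le\theta_i\|X_i\|+\|X_i\|^2$. Thus
$$\mathbb E\big\|\mathbb E[\omega\mid v,X]-H^{\rm full}v\big\|\to0,\qquad H^{\rm full}=I+\sum_i\big(h_i(S_i)-I\big).$$

*Step 2: one table.* Apply Step 1 and Lemma 5(b) to table $i$ alone, with $G=h_i(S_i)$. The map $h_i$ is affine and invertible, and $\int h_i^{-1}d\mu_i=1-\beta_i^2$. So the spectral measure of $S_i$ at $v$ converges to
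$$\nu_i=h_i^{-1}\mu_i+\beta_i^2\delta_{\lambda_i^\star}.\tag{9}$$
This measure has no atom at a cut point. By Lemma 3 and the definition of $a_i$,
$$\|P_iv\|^2\xrightarrow{p}\nu_i(D_i),\qquad v^\top(S_i-a_i)P_iv\xrightarrow{p}\int_{D_i}(t-a_i)\,d\nu_i(t)=0.\tag{10}$$

*Step 3: the truncated data.* We have $H-H^{\rm full}=\sum_iw_i^2(S_i-a_i)P_i$. By Step 1 and the tower property, it suffices to prove that $\mathbb E[(S_i-a_i)P_iv\mid v,\mathcal T]\to0$ in $L^1$.

Apply Lemma 4 with $P=P_i$, and split $(S_i-a_i)P_iv$ along $W$ and $\operatorname{span}(P_iv)$. The component in $W$ is $\Pi_WS_iv$. Replacing $X_i$ with $X_iR$ leaves $v$, $W$, the singular values and $X_i(I-P_i)$ unchanged, and turns this component into $R^\top\Pi_WS_iv$. Its average over $R$ is zero. Hence $\mathbb E[\Pi_WS_iv\mid v,\mathcal T]=0$.

The other component is zero if $P_iv=0$. Otherwise its norm is
$$\frac{|v^\top(S_i-a_i)P_iv|}{\|P_iv\|}\le(\|S_i\|+a_i)\|P_iv\| .$$
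By (10), the left side tends to zero in probability if $\nu_i(D_i)>0$, and the right side does if $\nu_i(D_i)=0$. Uniform integrability finishes the proof. ∎

### B.3 The mass at zero

Let $\pi$ be the free additive convolution $\pi_1\boxplus\dots\boxplus\pi_M$, translated by $1-M$.

**Proposition 1.** The measure $\pi$ is carried by $(0,\infty)$, and the spectral measure of $H$ at $v$ converges to $\nu=\gamma\delta_0+y^{-1}\pi(dy)$.

*Proof.* Given the singular vectors, the compressions of $H_1,\dots,H_M$ to $v^\perp$ are independent and orthogonally invariant. Their norms are bounded w.h.p., and their ESDs converge to $\pi_1,\dots,\pi_M$. Such matrices are asymptotically free [15]. By interlacing, the ESD of $H$ converges to $\pi$. In view of Lemmas 5 and 6, it remains to show that $\int y^{-1}d\pi=1-\gamma$.

For $x$ near $1$, (4) says that the $R$-transform of $\pi_i$ at $-(1-x)$ equals $(1-x)^{-1}-s_i(x)$. The $R$-transform is additive under $\boxplus$ [16]. Together with (8), this gives
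$$\int\frac{d\pi(y)}{y-\zeta(x)}=1-x$$
for $x$ near $1$. Since $\zeta<0$ on $(\gamma,1)$ and $\pi$ is carried by $(0,\infty)$, both sides are analytic on $(\gamma,1)$. They therefore agree on this whole interval. Let $x\downarrow\gamma$, so that $\zeta(x)\to0$ from below, and use monotone convergence. ∎

### B.4 Proof of Theorem 1(b)

Fix $\eta>0$, and let $\Pi$ be the spectral projection of $H$ on $\{|y|>\eta\}$. For a $\mathcal T$-measurable unit vector $\tilde v$, set
$$A=\eta\,H^{-1}\Pi\tilde v\tilde v^\top\Pi,$$
where the inverse is taken on the range of $\Pi$. Then $\|A\|\le1$, $|\operatorname{tr}A|\le1$, and $v^\top HAv=\eta\langle\Pi\tilde v,v\rangle^2$. Lemmas 5(a) and 6 give $\sup_{\tilde v}\mathbb E\langle\Pi\tilde v,v\rangle^2\to0$.

Moreover,
$$|\langle\tilde v,v\rangle|\le|\langle\Pi\tilde v,v\rangle|+\|(I-\Pi)v\|.$$
By Proposition 1, $\|(I-\Pi)v\|^2\le\nu([-\eta,\eta])+o_p(1)$. Since $\nu([-\eta,\eta])\downarrow\gamma$ as $\eta\downarrow0$, the claim follows. ∎

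## Appendix C. Proofs for general noise

We return to deterministic singular vectors and the noise of Assumption 1. Lemma 2 does not apply directly to $H$, because truncation is discontinuous at the cut points. We therefore approximate $H$ from below by polynomials.

### C.1 Polynomial approximation

For small $\varepsilon>0$, choose a continuous function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $N_i(\varepsilon/4)$ and $0$ outside $N_i(\varepsilon/2)$. On the compact set $\operatorname{supp}\mu_i\cup\{\lambda_i^\star\}$, the function
$$g_i=(1-\chi)\tilde h_i+\chi\,h_i(b_i^+)$$
is continuous and at most $\tilde h_i$. It is at least $h_i(b_i^+)$ on $\operatorname{supp}\mu_i$, and is nonnegative at $\lambda_i^\star$.

Choose a polynomial $p_i$ within $\varepsilon/4$ of $g_i-\varepsilon/2$ on this set. Lemma 3 and the paragraph following it show that, w.h.p. for either noise law,
$$0\preceq H_i-p_i(S_i)\preceq\varepsilon I+(1+\theta_i^2)\mathbf 1_{N_i(\varepsilon)}(S_i),\tag{11}$$
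$$p_i(S_i)\succeq h_i(b_i^+)\big(I-\hat v_{i1}\hat v_{i1}^\top\big)-\varepsilon I.\tag{12}$$
All matrices here are diagonal in the basis $(\hat v_{ik})_k$, so these are inequalities between individual eigenvalues. Also $p_i\to\tilde h_i$ $\mu_i$-a.e. as $\varepsilon\downarrow0$. Put $H_\varepsilon=I+\sum_i(p_i(S_i)-I)$.

### C.2 The spectral measure

**Lemma 7.** For every fixed polynomial $Q$ in $S_1,\dots,S_M$ and every $\delta>0$,
$$\lim_{\varepsilon\downarrow0}\limsup_{d\to\infty}\mathbb P\big(\|\mathbf 1_{N_i(\varepsilon)}(S_i)Qv\|>\delta\big)=0.$$

*Proof.* First let the noise be Gaussian. It suffices to treat one cut point $t_0$. For small $0<\varepsilon<\eta$, let $I_\varepsilon\subset I_\eta$ be the intervals of these radii around $t_0$. Let $P_\varepsilon$ and $P_\eta$ be the corresponding spectral projections of $S_i$.

Replace $S_i$ with $S_i(I-P_\eta)+t_0P_\eta$ in $Qv$, and call the resulting vector $y$. Then $\|y\|\le C$ and $\|y-Qv\|\le C\eta$ w.h.p., where $C$ does not depend on $\varepsilon$ or $\eta$.

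Apply Lemma 4 with $P=P_\eta$. Replacing $X_i$ with $X_iR$ leaves $y$ unchanged and replaces $P_\varepsilon$ with $R^\top P_\varepsilon R$. Thus $\|P_\varepsilon y\|$ has the same law as $\|P_\varepsilon Ry\|$, and
$$\|P_\varepsilon Ry\|\le\|P_\varepsilon R\Pi_Wy\|+\|y\|\frac{\|P_\varepsilon v\|}{\|P_\eta v\|}.$$
Given $X$, the first term on the right has mean square at most $\|y\|^2\operatorname{rank}(P_\varepsilon)/\dim W$. By convergence of the ESD and (9),
$$\frac{\operatorname{rank}P_\varepsilon}{\dim W}\xrightarrow{p}\frac{\mu_i(I_\varepsilon)}{\mu_i(I_\eta)},\qquad\frac{\|P_\varepsilon v\|^2}{\|P_\eta v\|^2}\xrightarrow{p}\frac{\nu_i(I_\varepsilon)}{\nu_i(I_\eta)}.$$
The denominators are positive, and $t_0$ is an atom of neither measure. Letting $\varepsilon\downarrow0$ and then $\eta\downarrow0$ proves the Gaussian case.

For general noise, choose a polynomial $f$ with $\mathbf 1_{N_i(\varepsilon)}\le f\le\varepsilon+\mathbf 1_{N_i(2\varepsilon)}$ on $[0,\lambda_i^\star+1]$. Apply Lemma 2 to $\|f(S_i)Qv\|$, and use the Gaussian case with $2\varepsilon$. ∎

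**Proposition 2.** Under Assumptions 1 and 2, the spectral measure of $H$ at $v$ converges to $\nu$.

*Proof.* We claim that for each $k\ge0$ and $\delta>0$, there is a polynomial $Q$ in $S_1,\dots,S_M$ such that
$$\limsup_{d\to\infty}\mathbb P\big(\|H^kv-Qv\|>\delta\big)\le\delta$$
for both the given noise and Gaussian noise. This is trivial for $k=0$. For the inductive step, write
$$H^{k+1}v-H_\varepsilon Qv=H(H^kv-Qv)+(H-H_\varepsilon)Qv .$$
Since $\|H\|$ is bounded w.h.p., the choice of $Q$ makes the first term small. With $Q$ fixed, (11) and Lemma 7 make the second term small as $\varepsilon\downarrow0$. This proves the claim.

By Lemma 2, $v^\top H^kv$ therefore has the same limit in probability as under Gaussian noise. By Proposition 1 and the bound on $\|H\|$, that limit is the $k$-th moment of $\nu$. Since $\nu$ is compactly supported, convergence of moments gives the result. ∎

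### C.3 The spectral gap

The next lemma uses a standard free-product argument, in the spirit of [17].

**Lemma 8.** Let $B_1,\dots,B_M$ be independent, orthogonally invariant, symmetric $N\times N$ matrices, with $B_i\succeq\delta I$ w.h.p. for some $\delta>0$. Suppose that their ESDs converge to compactly supported laws $\varpi_i$ with $\int y^{-1}d\varpi_i\le\alpha$. Then
$$\lambda_{\min}\Big(\sum_iB_i\Big)\ge\frac{M-1}\alpha-o_p(1).$$

*Proof.* Couple each $B_i$ with a GOE matrix $Z_i$ that has the same ordered eigenvectors, keeping the pairs independent across $i$. Let $F$ be the semicircle distribution function. Let $F_i^{-1}$ be the quantile function of $\varpi_i$, set equal to $\delta$ on $(-\infty,0]$. For $\eta>0$, define the continuous function
$$f_i(t)=\max\Big\{\delta,\ \frac1\eta\int_\eta^{2\eta}F_i^{-1}(F(t)-\tau)\,d\tau-\eta\Big\}.$$
Convergence of the two ESDs implies that, w.h.p. and for all $k$, the number $\max\{\delta,F_i^{-1}(k/N-\eta/2)-\eta\}$ is at least the $k$-th smallest eigenvalue of $f_i(Z_i)$ and at most that of $B_i$. Thus $f_i(Z_i)\preceq B_i$ w.h.p. For any $\alpha'>\alpha$, bounded convergence gives $\int(1/f_i)\,dF\le\alpha'$ when $\eta$ is small.

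By Schultz's theorem [18], the norm of any polynomial in independent GOE matrices converges to its norm in free semicircular variables. Polynomial approximation then gives
$$\lambda_{\min}\Big(\sum_if_i(Z_i)\Big)\xrightarrow{p}\min\operatorname{spec}\Big(\sum_i\mathsf b_i\Big),$$
where $\mathsf b_i$ represents multiplication by $f_i$ on the free product of $M$ copies of $(L^2(dF),1)$.

This space is spanned by the vacuum and by alternating tensor words. For each $i$, it can be written as $L^2(dF)\otimes\mathcal H(i)$, where $\mathcal H(i)$ is spanned by the vacuum and the words not beginning with $i$. In this decomposition $\mathsf b_i=f_i\otimes I$. By Cauchy–Schwarz,
$$\Big|\int\varphi\,dF\Big|^2\le\alpha'\int f_i|\varphi|^2dF\qquad\text{for all }\varphi\in L^2(dF).$$
Therefore $\mathsf b_i\succeq(I-\Pi_i)/\alpha'$, where $\Pi_i$ projects onto the words beginning with $i$. The $\Pi_i$ are mutually orthogonal, so $\sum_i\mathsf b_i\succeq(M-1)I/\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

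**Proposition 3.** If $\gamma>0$, there is a $\delta>0$ such that w.h.p. $y^\top Hy\ge\delta$ for all unit vectors $y\perp v$.

*Proof.* Put $e_i=\beta_i^2h_i(b_i^+)$. This is positive when $\beta_i>0$, and (3) defines a continuous function $m_i$ on $(-e_i,\infty)$. We first choose $x\in(0,1)$ and numbers $s_i>-e_i$ such that
$$m_i(s_i)=1-x\ \text{ for all }i,\qquad\zeta_0:=\frac{(M-1)x}{1-x}-\sum_is_i>0 .$$

In Case I of Section A.1, take $x\in(\beta_*^2,\gamma)$ and $s_i=s_i(x)$. In Case II, suppose that $\beta_1>0$ and $\pi_j=\delta_1$ for $j\ne1$. Take $s_1\in(-e_1,0)$ so close to zero that $x=1-m_1(s_1)$ is positive, and take $s_j=x/(1-x)$ for $j\ne1$. Then $\zeta_0=-s_1>0$.

By (11), $H\succeq H_\varepsilon$ w.h.p. By Lemma 2, it therefore suffices to bound the compression of $H_\varepsilon$ to $v^\perp$ under Gaussian noise, for one fixed small $\varepsilon$.

Let $B_i$ be the compression of $p_i(S_i)+s_iI$ to $v^\perp$. These matrices are independent and orthogonally invariant. By (9) and Lemma 3, $\langle\hat v_{i1},v\rangle^2\xrightarrow{p}\beta_i^2$. Hence $\langle y,\hat v_{i1}\rangle^2\le1-\beta_i^2+o_p(1)$, uniformly over unit vectors $y\perp v$. Now (12) gives $B_i\succeq(e_i+s_i-2\varepsilon)I$ w.h.p., and this lower bound is positive for small $\varepsilon$.

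The ESD of $B_i$ converges to the law of $p_i+s_i$ under $\mu_i$. By bounded convergence,
$$\int\frac{d\mu_i}{p_i+s_i}\to m_i(s_i)=1-x\qquad\text{as }\varepsilon\downarrow0.$$
For small $\varepsilon$, Lemma 8 thus gives $\lambda_{\min}(\sum_iB_i)\ge(M-1)/(1-x)-\zeta_0/2$ w.h.p. The compression of $H_\varepsilon$ equals $\sum_iB_i-(M-1+\sum_is_i)I$, so it is at least $(\zeta_0/2)I$. We may take $\delta=\zeta_0/4$. ∎

### C.4 Proof of Theorem 1(a)

Suppose that $\gamma>0$. By Proposition 3 and interlacing, w.h.p. $H$ has at most one eigenvalue below $\delta$, counted with multiplicity. Let $\eta\in(0,\delta)$ satisfy $\nu(\{\eta\})=0$. By Proposition 2, the spectral measure at $v$ gives $(-\infty,\eta)$ a mass converging to $\nu([0,\eta))\ge\gamma>0$.

So w.h.p. there is exactly one eigenvalue below $\eta$, and its eigenvector is $\pm\hat v$. Hence $\langle\hat v,v\rangle^2\xrightarrow{p}\nu([0,\eta))$. Letting $\eta\downarrow0$ identifies the limit as $\gamma$.

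Now suppose that $\gamma=0$ and that every $J_i$ is leading. Then $a_i\le q_i(\rho_i)$, so by Lemma 3 each table contributes to $\Gamma$ a matrix that is at least $-o_p(1)I$. Therefore
$$\lambda_{\max}(\Gamma)\ge w_1^2(b_1^+-a_1)-o_p(1).$$
Since $a_1<b_1^+$, there is an $\eta>0$ with $\lambda_{\min}(H)\le y_0-\eta$ w.h.p.

Every atom of a free additive convolution is located at a sum of atoms of its factors [19]. The only possible atom of $\pi_i$ is $h_i(a_i)$, so the only possible atom of $\nu$ is $y_0$. By Proposition 2, the largest mass that the spectral measure at $v$ gives to a single point of $(-\infty,y_0-\eta]$ tends to zero in probability. Thus $\langle\hat v,v\rangle^2\xrightarrow{p}0$. ∎

## Appendix D. Proofs for relative performance

In this appendix, primes on $m_i,\tilde h_i,s_i,\kappa_i$ refer to a second truncation $K'$. We use the following comparison.

**Lemma 9.** Suppose that $x=\gamma(K)>\beta_*^2$ and that $m_i'(s_i(x))\le m_i(s_i(x))$ for all $i$. Then $\gamma(K')\ge\gamma(K)$, with strict inequality if one of these $M$ inequalities is strict.

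*Proof.* The functions in (3) are strictly decreasing, so $s_i'(x)\le s_i(x)$. Hence $\sum_i\kappa_i'(x)\ge\sum_i\kappa_i(x)=1$, with the corresponding strictness. The claim follows from (5) and Lemma 1(b). ∎

For $s>0$, let $\psi_s(l)=l/(1+sl)$. This function is strictly concave, and $m_i(s)=\int\psi_s(1/\tilde h_i)\,d\mu_i$.

### D.1 Proof of Theorem 2

If $\gamma(K)=\beta_*^2$, both claims are immediate. Suppose that $\gamma(K)>\beta_*^2$.

The functions $1/\tilde h_i$ and $1/\tilde h_i'$ agree on $K_i$. On $D_i$, by (7), the first is the average of the second. Jensen's inequality gives $m_i'(s)\le m_i(s)$ for all $s>0$. If $\theta_i>0$ and $\mu_i(K_i'\setminus K_i)>0$, then $1/\tilde h_i'$ is not almost surely constant on $D_i$, so the inequality is strict. Apply Lemma 9. ∎

### D.2 Proof of Theorem 3

Since $\gamma\ge\beta_*^2$ for every truncation, Lemma 9 reduces the problem to minimizing $m_i(s)$ for a fixed $s>0$. Drop the index $i$. Write $\ell=1/h$, which is strictly increasing, and let $\bar\ell$ be its $\mu$-average over $D$.

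(a) Define
$$\Phi(y,l)=\psi_s(l)+\frac{y-l}{(1+sl)^2}-\psi_s(y),$$
the gap between $\psi_s$ and its tangent at $l$. By (7) and concavity,
$$m(s)-\int\psi_s(\ell)\,d\mu=\int_D\Phi(\ell,\bar\ell)\,d\mu=\min_{l>0}\int_D\Phi(\ell,l)\,d\mu .$$
For fixed $l$, the function $t\mapsto\Phi(\ell(t),l)$ is strictly decreasing where $\ell(t)<l$ and strictly increasing where $\ell(t)>l$. Its sublevel sets in $[b^-,b^+]$ are therefore intervals.

Take $l=\bar\ell$, and replace $D\cap[b^-,b^+]$ with the sublevel set of the same $\mu$-mass. This does not increase the integral, and neither does minimizing again over $l$. This proves (a).

It remains to position the discarded interval $(t_1,t_2)$, whose mass is fixed. Parametrize it by $\tau=\mu([b^-,t_1])\in[0,\rho]$, so that $\tau=0$ is the leading truncation up to a null set. Write $\ell_j=\ell(t_j)$. Then $m(s)$ is continuous in $\tau$, and for $0\le\tau<\rho$,
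$$\frac{\partial m(s)}{\partial\tau}=(\ell_2-\ell_1)\Big[\frac1{(1+s\bar\ell)^2}-\frac1{(1+s\ell_1)(1+s\ell_2)}\Big].\tag{13}$$
We also have
$$\big(1+s\sqrt{\ell_1\ell_2}\big)^2\le(1+s\ell_1)(1+s\ell_2)\le\Big(1+s\,\frac{\ell_1+\ell_2}2\Big)^2.$$
So (13) is nonnegative if $\bar\ell\le\sqrt{\ell_1\ell_2}$, and negative if $\bar\ell>(\ell_1+\ell_2)/2$.

(b) We show that $\bar\ell\le\sqrt{\ell_1\ell_2}$ whenever $c\le1$. Since $h$ is affine, the Lebesgue average of $\ell$ over $(t_1,t_2)$ is the reciprocal of the logarithmic mean of $h(t_1)$ and $h(t_2)$. The logarithmic mean is at least the geometric mean, so this average is at most $\sqrt{\ell_1\ell_2}$. Because $\ell$ is increasing, the same bound holds for the average against any nonincreasing density. This settles $c=1$, where the Marchenko–Pastur density is decreasing.

If $c<1$, then $D$ also contains the atom at zero, of mass $1-c$. The density increases up to $t_*=(1-c)^2/(1+c)$ and then decreases, with maximum $f_*=\sqrt c/(\pi(1-c))$. Raising it to $f_*$ on $(t_1,t_2)\cap(0,t_*)$ makes it nonincreasing on $(t_1,t_2)$. The mass required is at most
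$$f_*t_*=\frac{\sqrt c\,(1-c)}{\pi(1+c)}<1-c .$$
Take this mass from the atom at zero, which can only increase the average of $\ell$. The rest of the atom has $\ell(0)\le\sqrt{\ell_1\ell_2}$, and the modified density satisfies the bound proved above. Thus $\bar\ell\le\sqrt{\ell_1\ell_2}$. By (13), $m(s)$ is minimized at $\tau=0$.

(c) Let $c>1$ and $\tau=0$. As $\rho\uparrow1$, the discarded interval shrinks to $b^-$. Near this point the density is asymptotic to a positive multiple of $\sqrt{t-b^-}$, and $\ell$ has a positive derivative. Therefore
$$\frac{\bar\ell-\ell_1}{\ell_2-\ell_1}\to\frac{\int_0^1u^{3/2}\,du}{\int_0^1u^{1/2}\,du}=\frac35>\frac12 .$$
So there is a $\rho_0<1$, depending only on $\theta$ and $c$, such that (13) is negative at $\tau=0$ for all $\rho\in(\rho_0,1)$ and all $s>0$. A small positive $\tau$ then strictly decreases $m(s)$, and Lemma 9 gives a strict increase in $\gamma$. ∎
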